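# Batch size in shuffled mini-batch SGD and a sharp matrix AM–GM inequality

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the minimization of a finite sum

$$F(w)=\frac1N\sum_{i=1}^N f(w;i),\qquad w\in\mathbb R^d,$$

whose **components** $f(\cdot;i)$ are $L$-smooth and possibly non-convex, and whose **objective** $F$ is $\mu$-strongly convex. Put $\kappa=L/\mu$. The batch size $B$ divides $N$ throughout, so an epoch has $n=N/B$ updates.

**Algorithm 1** (Shuffled mini-batch SGD). Start from $\tilde w_0$. In epoch $t=1,\dots,T$, take a permutation $\sigma^{(t)}$ of $[N]$, set $w_0=\tilde w_{t-1}$, compute

$$w_k=w_{k-1}-\frac{\eta^{(t)}_k}{B}\sum_{j=1}^B\nabla f\big(w_{k-1};\sigma^{(t)}((k-1)B+j)\big),\qquad k=1,\dots,n,$$

and set $\tilde w_t=w_n$.

The paper [1] asks how this method changes between SGD ($B=1$) and gradient descent ($B=N$), and leaves the trade-off open. Its strongly convex bound for arbitrary permutations [1, Theorem 4] does not contain $B$. The batch size enters through the admissible step size and through the number of epochs needed before the bound applies.

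We determine these two quantities. The summary below concerns *noiseless* problems, in which all component gradients vanish at the minimizer.

1. **Step size for quadratics.** For $n\ge2$, a constant step $\eta$ converges on all strongly convex objectives and in all orders exactly when $\eta L\le 1-\cos(\pi B/N)$. If one permutation is reused and $n\ge6$, the exact condition is $\eta L\le1-\cos(2\pi B/N)$.
2. **Epochs for quadratics.** For $n\ge 2$ and large $\kappa$, the best schedule with steps in $[0,2/L]$ needs $\Theta(\kappa\min\{N/B,\sqrt\kappa\}\log(1/\epsilon))$ epochs, in the worst order, to reach a small relative error $\epsilon$. This is a trade-off of the kind sought in [1].
3. **Epochs for general smooth components.** Under the same conditions the answer is $\Theta(\kappa^2\log(1/\epsilon))$ for every $B\le N/2$. Under the assumptions of [1] alone, the batch size therefore does not affect this count.

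The first result follows from a matrix inequality with optimal constants (Theorem 1).

### 1.1 Algorithm regimes and earlier work

1. **Generic shuffling** allows any sequence of permutations. With non-convex components, order $\kappa^2$ epochs suffice up to logarithms [10]. The lower bounds of [4, 7] treat constant step sizes and noisy problems. For convex quadratics, [12] proves a contraction bound for a single order and uses it when $T\gtrsim\kappa^{3/2}\max\{1,\sqrt\kappa/n\}\log(nT)$.
2. **Fixed order** reuses one permutation. It includes Shuffle Once and Incremental Gradient.
3. **Random Reshuffling** draws a new uniform permutation in each epoch. Its mini-batch form is analyzed in [14].

On quadratics an epoch is a product of matrices. Bhatia and Kittaneh [3] proved $\|A_2A_1\|\le\|(A_1+A_2)/2\|^2$ for positive semidefinite matrices. This fails for longer products, and Recht and Ré [13] conjectured a version averaged over all orders, which is also false [5, 8].

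Yun, Sra and Jadbabaie [15] then asked about matrices with $(1-\varepsilon)I\preceq A_k\preceq I$. Peng [11] proved the averaged inequality for $\varepsilon=1/(4n^2+1)$, and Liu [9] showed that its threshold has order $n^{-1/2}$. Those results concern the average over orders. We find the exact threshold for a single order, which to our knowledge was known only for two matrices.

## 2 Our contributions

We first fix the assumptions and the measures of convergence. We then state the matrix inequality and the results for each regime. All proofs are in the appendix.

### 2.1 Assumptions

**Assumption 1 (Smoothness).** Each $\nabla f(\cdot;i)$ is $L$-Lipschitz.

**Assumption 2 (Strong convexity).** $F$ is $\mu$-strongly convex with $\mu>0$. Its minimizer is $w_*$.

These are the assumptions of [1, Theorem 4]. Let $\mathcal F(L,\mu)$ be the class of such problems, in all dimensions. Let $\mathcal Q(L,\mu)$ be the subclass with quadratic components. Put $\sigma_*^2=\frac1N\sum_i\|\nabla f(w_*;i)\|^2$, so that noiseless means $\sigma_*=0$.

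### 2.2 Convergence types

Consider a quadratic problem with a constant step $\eta$. Let $H_1,\dots,H_n$ be the average Hessians of the batches formed by $\sigma$. The linear part of the epoch is

$$M_\sigma=(I-\eta H_n)\cdots(I-\eta H_1).$$

Its operator norm $\|M_\sigma\|$ measures one epoch. Its spectral radius $\rho(M_\sigma)$ gives the asymptotic rate when $\sigma$ is reused.

For a class $\mathcal C$, the best last-iterate guarantee under generic shuffling is

$$\mathcal E_T(\mathcal C)=\inf_{\eta^{(t)}_k\in[0,2/L]}\ \sup\ \frac{\|\tilde w_T-w_*\|}{\|\tilde w_0-w_*\|}.$$

The schedule is fixed in advance and may change at every update. The supremum is over noiseless problems in $\mathcal C$, initial points $\tilde w_0\ne w_*$, and sequences of permutations.

### 2.3 A matrix inequality

**Theorem 1.** *Let $n\ge2$, and let $A_1,\dots,A_n$ be real symmetric matrices with $\frac1n\sum_kA_k\preceq I$.*

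*(a) If $A_k\succeq\cos(\pi/n)I$ for all $k$, then $\|A_n\cdots A_1\|\le1$.*

*(b) If $n\ge6$ and $A_k\succeq\cos(2\pi/n)I$ for all $k$, then $\rho(A_n\cdots A_1)\le1$.*

*For each such $n$, neither cosine can be replaced by a smaller number. The statement in (b) is false for $2\le n\le5$.*

The case $n=2$ of (a) is the inequality of [3]. After rescaling, (a) also shows that $\cos(\pi/n)I\preceq A_k\preceq I$ implies $\|(A_n\cdots A_1)^T\|\le\|\frac1n\sum_kA_k\|^{nT}$ for every order and every $T$. Averaging over orders gives the comparison between single shuffling and gradient descent contained in the conjecture of [15]. The intermediate comparison in that conjecture, between single shuffling and reshuffling, is false [11].

### 2.4 Generic shuffling results

**Theorem 2 (Exact step size, quadratics).** *Let $n\ge2$ and $c=\cos(\pi B/N)$, and use a constant step $\eta>0$.*

*(a) Let $\mu<L$ and $\eta<1/\mu$. Then $\|M_\sigma\|\le(1-\eta\mu)^n$ holds for all problems in $\mathcal Q(L,\mu)$ and all $\sigma$ if and only if*

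$$\eta\le\frac{1-c}{L-c\mu}.$$

*For larger $\eta$ it fails on a two-dimensional problem with strongly convex components.*

*(b) Algorithm 1 converges to $w_*$ for all $\mu>0$, all noiseless problems in $\mathcal Q(L,\mu)$, all initial points and all sequences of permutations if and only if $\eta L\le1-c$. For larger $\eta$, alternating a permutation with its reverse can diverge exponentially in dimension two.*

The factor $(1-\eta\mu)^n$ is what $n$ full gradient steps achieve in a direction of curvature $\mu$. At $B=N$ the two formulas become the classical values $2/(L+\mu)$ and $2/L$. For small $B/N$, the threshold in (b) is about $\pi^2B^2/(2N^2L)$, which is quadratic in the batch size.

Below, $C$ and $\kappa_0$ are absolute constants, which we have not optimized. Put $\bar n=\min\{N/B,\sqrt\kappa\}$.

**Theorem 3 (Epochs, quadratics).** *For $n\ge2$, $\kappa\ge\kappa_0$ and $T\ge1$,*

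$$\tfrac12\exp\Big(-\frac{CT}{\kappa\bar n}\Big)\le\mathcal E_T(\mathcal Q(L,\mu))\le\exp\Big(-\frac{T}{6\kappa\bar n}\Big).$$

*Moreover, for any problem in $\mathcal Q(L,\mu)$, noiseless or not, any permutations, and any constant step with $0<n\eta L\le1/(2\bar n)$,*

$$\|\tilde w_T-w_*\|\le e^{-n\eta\mu T/3}\|\tilde w_0-w_*\|+8n\eta\kappa\sigma_*.\tag{1}$$

Take the step $n\eta=6\log T/(\mu T)$ of [1, Theorem 4]. Then (1) gives squared distance $O(\log^2T/T^2)$ as soon as $T/\log T\ge12\kappa\bar n$.

**Theorem 4 (Epochs, smooth components).** *For $n\ge2$, $\kappa\ge\kappa_0$ and $T\ge1$,*

$$\tfrac12\exp\Big(-\frac{CT}{\kappa^2}\Big)\le\mathcal E_T(\mathcal F(L,\mu))\le\exp\Big(-\frac{T}{8\kappa^2}\Big).$$

*The lower bound holds in dimension one with $F(w)=\mu w^2/2$.*

The order of this upper bound is known [10]; the lower bound is the contribution. In both theorems a single problem is hard for all schedules, and only the permutations depend on the schedule.

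**Remark.** Condition (62) of [1] would allow $T/\log T\ge12\kappa$ when $N/B\ge3\kappa^2$. By Theorem 4 this condition is not sufficient. Its gain in $N/B$ comes from a factor $i$ that is lost between (20) and (29) of [1]. Our lower bound does not contradict a statement made only for sufficiently large $T$.

### 2.5 Fixed order results

**Theorem 5 (Exact step size, quadratics).** *Let $n\ge6$, and suppose one permutation is reused in all epochs. Both equivalences of Theorem 2 then hold with $c=\cos(2\pi B/N)$ and with $\rho(M_\sigma)$ in place of $\|M_\sigma\|$.*

*Above either threshold, one problem of dimension $N+1$ is a counterexample for every permutation. In (a) its components are strongly convex. In (b) the iterates diverge from almost every initial point.*

The best, the worst and a random fixed order thus have the same threshold. For large $n$ it is about four times that of generic shuffling in (b).

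### 2.6 Random Reshuffling results

For contrast, fresh random orders remove the factor $\bar n$ of Theorem 3. A bound of the following type appears in [2, Lemma 6], under a step-size condition that also involves $\kappa$.

**Proposition 6.** *Let $n\ge 2$, take a problem in $\mathcal Q(L,\mu)$, and let $\sigma$ be uniform. If $0<n\eta L\le1/24$, then $\mathbb E\|M_\sigma x\|^2\le(1-n\eta\mu/2)\|x\|^2$ for all $x$.*

## 3 Conclusion

On noiseless strongly convex problems with steps in $[0,2/L]$, the effect of the batch size under generic shuffling depends on the function class. For quadratics, the number of epochs falls in proportion to $1/B$ once $B$ exceeds $N/\sqrt\kappa$. For general smooth components it keeps the same order for all $B\le N/2$.

We have not determined the fixed order threshold for $n\le5$. Our epoch lower bounds do not cover steps longer than $2/L$, or steps chosen after seeing the batch.

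## References

[1] *Convergence of mini batch SGD.* Manuscript.

[2] K. Ahn, C. Yun, and S. Sra. SGD with shuffling: optimal rates without component convexity and large epoch requirements. *NeurIPS*, 2020.

[3] R. Bhatia and F. Kittaneh. Notes on matrix arithmetic–geometric mean inequalities. *Linear Algebra and its Applications*, 308, 2000.

[4] J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. *ICML*, 2023.

[5] C. De Sa. Random reshuffling is not always better. *NeurIPS*, 2020.

[6] K. Fan, O. Taussky, and J. Todd. Discrete analogs of inequalities of Wirtinger. *Monatshefte für Mathematik*, 59, 1955.

[7] Y. Kim, J. Cha, and C. Yun. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. *ICML*, 2025.

[8] Z. Lai and L.-H. Lim. Recht–Ré noncommutative arithmetic-geometric mean conjecture is false. *ICML*, 2020.

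[9] X. Liu. Why and when does random reshuffling beat SGD? arXiv:2612.12053, 2026.

[10] L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen, and M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. *JMLR*, 22, 2021.

[11] B. Peng. A resolution of the SS–RS–GD inequalities. arXiv:2607.22620, 2026.

[12] S. Rajput, K. Lee, and D. Papailiopoulos. Permutation-based SGD: is random optimal? *ICLR*, 2022.

[13] B. Recht and C. Ré. Toward a noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences. *COLT*, 2012.

[14] C. Yun, S. Rajput, and S. Sra. Minibatch vs local SGD with shuffling: tight convergence bounds and beyond. *ICLR*, 2022.

[15] C. Yun, S. Sra, and A. Jadbabaie. Open problem: can single-shuffle SGD be better than reshuffling SGD and GD? *COLT*, 2021.

## 4 Appendix

### 4.1 Useful lemmas

The analyses in [1, 10] measure deviations from the start of an epoch. We measure them from the midpoint of its two ends, which gives an exact identity.

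**Lemma 7.** *Let $E_1,\dots,E_n$ be symmetric and $x_k=(I-E_k)x_{k-1}$. Put $z=(x_0+x_n)/2$, $u_k=z-x_k$ and $d_k=x_{k-1}-x_k=u_k-u_{k-1}$. Then*

$$\|x_0\|^2-\|x_n\|^2=2\sum_{k=1}^n\langle z,E_kz\rangle+\sum_{k=1}^n\|d_k\|^2-2\sum_{k=1}^n\langle u_{k-1},E_ku_{k-1}\rangle.\tag{2}$$

*Proof.* Since $E_kx_{k-1}=d_k$,

$$\langle u_{k-1},E_ku_{k-1}\rangle=\langle z,E_kz\rangle-2\langle z,d_k\rangle+\langle x_{k-1},d_k\rangle.$$

Sum over $k$, using $2\sum_k\langle z,d_k\rangle=\|x_0\|^2-\|x_n\|^2$ and $2\langle x_{k-1},d_k\rangle=\|x_{k-1}\|^2-\|x_k\|^2+\|d_k\|^2$. □

The choice of $z$ makes $u_n=-u_0$. This allows a discrete Wirtinger inequality of the type studied in [6].

**Lemma 8.** *If $u_n=-u_0$, then $\sum_{k=1}^n\|u_k-u_{k-1}\|^2\ge2(1-\cos\frac\pi n)\sum_{k=0}^{n-1}\|u_k\|^2$.*

*Proof.* The map $J(u_0,\dots,u_{n-1})=(u_1,\dots,u_{n-1},-u_0)$ is orthogonal and satisfies $J^n=-I$. Its eigenvalues are $n$-th roots of $-1$. Hence $\|(J-I)u\|\ge|e^{\mathrm i\pi/n}-1|\,\|u\|$. □

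### 4.2 The matrix inequality (Theorem 1)

*Proof of (a).* Apply (2) with $E_k=I-A_k$. The first sum is nonnegative because $\sum_kE_k\succeq0$. Since $E_k\preceq(1-\cos\frac\pi n)I$, Lemma 8 shows that the other two terms have a nonnegative total. □

*Proof of (b).* Put $\omega=2\pi/n$, $a=\cos\omega\ge\frac12$, $\varepsilon=1-a$ and $P_k=A_k-aI$. Then $P_k\succeq0$ and $\frac1n\sum_kP_k\preceq\varepsilon I$.

Suppose the spectral radius exceeds $1$. The product of the matrices $aI+sP_k$ has spectral radius $a^n<1$ at $s=0$. By continuity, for some $s\in(0,1)$ it has an eigenvalue $e^{\mathrm in\theta}$ with $|\theta|\le\omega/2$. Let $x_0$ be a complex eigenvector, and set

$$y_k=sP_{k+1}x_k,\qquad x_{k+1}=ax_k+y_k\qquad(0\le k<n).$$

Since $x_n=e^{\mathrm in\theta}x_0$, we can write $x_k=\sum_{j\in\mathbb Z/n}e^{\mathrm ik\theta_j}v_j$ for $0\le k\le n$, where $\theta_j=\theta+j\omega$. The corresponding coefficients of $y_k$ are $(e^{\mathrm i\theta_j}-a)v_j$. Parseval's identity gives

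$$p:=\frac1n\sum_{k=0}^{n-1}x_k^*y_k=\sum_j(e^{\mathrm i\theta_j}-a)\|v_j\|^2.\tag{3}$$

The number $p$ is real and nonnegative. For any unit vector $\xi$, Cauchy–Schwarz for the forms $sP_k$ gives

$$\Big|\frac1n\sum_ke^{-\mathrm ik\theta_j}\xi^*y_k\Big|^2\le\Big(\frac sn\sum_k\xi^*P_{k+1}\xi\Big)p\le s\varepsilon p.$$

Writing $D_j=|e^{\mathrm i\theta_j}-a|^2>0$, we obtain $\|v_j\|^2\le s\varepsilon p/D_j$. In particular $p>0$.

Put $\chi=\cos\theta\ge a$. Multiply (3) by $e^{-\mathrm i\theta}$ and take real parts:

$$p\chi=\sum_j(\cos j\omega-a\chi)\|v_j\|^2.$$

For $j\notin\{0,\pm1\}$ we have $\cos j\omega\le2a^2-1\le a^2\le a\chi$, so these terms can be dropped. Insert the bound on $\|v_j\|^2$ in the other three terms and use $s<1$. This gives

$$\chi D_0<\varepsilon(1-a\chi)+\varepsilon a(1-\chi)q,\qquad q=\frac{D_0}{D_1}+\frac{D_0}{D_{-1}}.$$

From $D_0=1-2a\chi+a^2$ we get $\chi D_0-\varepsilon(1-a\chi)=(1-\chi)(2a\chi-\varepsilon)$. Therefore $\chi<1$ and

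$$2\chi<\varepsilon/a+\varepsilon q.\tag{4}$$

Since $|\theta|\le|\theta\pm\omega|\le\pi$, both ratios in $q$ are at most $1$.

If $n\ge7$, then $\chi>0.9$ and $a>0.62$. The right side of (4) is then below $1.4$, a contradiction.

If $n=6$, we may take $\theta\in[0,\pi/6]$, since (4) is even in $\theta$. Then

$$D_0=\tfrac14+\tan(\theta/2)\sin\theta,\qquad D_1\ge\tfrac34+\tfrac{\sqrt3}2\sin\theta\ge3D_0,$$

because $\tan(\pi/12)<\sqrt3/6$. Thus $q\le4/3$, and (4) gives $\sqrt3<5/3$, which is false. □

The next two lemmas show that the constants are optimal.

**Lemma 9.** *Let $n\ge2$ and $b<\cos(\pi/n)$. There are reals $c_1,\dots,c_n$ with sum zero such that the matrices*

$$A_k=\begin{pmatrix}1&\tau c_k\\ \tau c_k&b\end{pmatrix}$$

*satisfy $\|A_n\cdots A_1\|>1$ for all small $\tau>0$.*

*Proof.* Let $y_k=\sin(k\pi/n+\phi)$ and $c_k=y_k-by_{k-1}$. Replacing $\phi$ by $\phi+\pi$ changes the sign of $\sum_kc_k$, so some $\phi$ makes this sum zero.

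Start from $x_0=(1,\tau y_0)$ and take $E_k=I-A_k$. By induction, $x_k=(1,\tau y_k)+O(\tau^2)$. As $y_n=-y_0$, we have $z=(1,0)+O(\tau^2)$ and $u_k=(0,-\tau y_k)+O(\tau^2)$. Also $\sum_kE_k=\operatorname{diag}(0,n(1-b))$, so the first sum in (2) is $O(\tau^4)$. Finally,

$$\sum_{k=0}^{n-1}y_k^2=\frac n2,\qquad\sum_{k=1}^n(y_k-y_{k-1})^2=n\Big(1-\cos\frac\pi n\Big).$$

Hence (2) gives $\|x_n\|^2-\|x_0\|^2=n(\cos\frac\pi n-b)\tau^2+O(\tau^3)$. □

The second example uses the vertices of a simplex, as do the counterexamples in [5, 9].

**Lemma 10.** *Let $n\ge3$ and $b<\cos(2\pi/n)$. For $i\in[N]$, put $v_i=e_i-\frac1N\mathbf 1\in\mathbb R^N$ and*

$$C_i=\begin{pmatrix}I_N&\tau v_i\\ \tau v_i^\top&b\end{pmatrix}.$$

*For all small $\tau>0$ and every permutation, the ordered product of the $n$ batch averages of the $C_i$ has spectral radius greater than $1$.*

*Proof.* Let $V_0,\dots,V_{n-1}$ be the batch averages of the $v_i$. For every permutation, $\langle V_k,V_l\rangle=(\delta_{kl}-1/n)/B$. Extend $V_k$ periodically to $k\in\mathbb Z$.

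For complex $\zeta$ with $|\zeta|>1$, define

$$X_k=\Big(\tau\sum_{l=-\infty}^{k-1}\zeta^lV_l,\ \zeta^k\Big).$$

Then $X_n=\zeta^nX_0$. Summing two geometric series shows that batch $k$ maps $X_k$ to $X_{k+1}$ provided that

$$(\zeta-b)(\zeta^n-1)=\frac{\tau^2}B\Big(1-\frac{\zeta^n-1}{n(\zeta-1)}\Big).$$

At $\tau=0$ this equation has the simple root $\zeta_0=e^{2\pi\mathrm i/n}$. The implicit function theorem gives a root

$$\zeta=\zeta_0\Big(1+\frac{\tau^2}{N(\zeta_0-b)}+O(\tau^4)\Big).$$

Since $\operatorname{Re}(\zeta_0-b)>0$, this root has $|\zeta|>1$ for small $\tau>0$. So $\zeta^n$ is an eigenvalue of modulus greater than $1$. □

In both lemmas the mean matrix is $\preceq I$, and the smallest eigenvalue of each factor tends to $b$ as $\tau\to0$. This proves optimality.

For $2\le n\le5$ we use a variant of the harmonic frames in [13]. Let $R$ be the plane rotation by $\pi/n$, let $\varepsilon=1-\cos(2\pi/n)$, and put $D=\operatorname{diag}(1+\varepsilon,1-\varepsilon)$. The matrices $A_k=R^kDR^{-k}$ have mean $I$ and product $-(DR^{-1})^n$.

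The characteristic polynomial of $DR^{-1}$ takes the value $4\sin^2(\pi/2n)-\varepsilon^2$ at $1$. This is negative for $n=2,3,4,5$, so there is an eigenvalue above $1$. The proof of Theorem 1 is complete. □

### 4.3 Step-size thresholds (Theorems 2 and 5)

*Sufficiency.* Put

$$A_k=\frac{I-\eta H_k}{1-\eta\mu},\qquad a=\frac{1-\eta L}{1-\eta\mu}.$$

Then $\frac1n\sum_kA_k\preceq I$ and $A_k\succeq aI$. The condition in (a) is equivalent to $a\ge c$, so Theorem 1 applies.

For (b), we may decrease $\mu$ so that $\mu<L$. If $\eta L\le1-c$, then $a\ge1-\eta L\ge c\ge0$. Part (a) now gives convergence.

*Necessity in (a).* If $a<c$, choose $b\in(a,c)$.

- For Theorem 2, take $B$ copies of each Hessian $(I-(1-\eta\mu)A_k)/\eta$, with $A_k$ from Lemma 9, and put the copies in one batch.
- For Theorem 5, take the Hessians $(I-(1-\eta\mu)C_i)/\eta$, with $C_i$ from Lemma 10.

Use no linear terms, so that $\sigma_*=0$. At $\tau=0$, each Hessian has the eigenvalues $\mu$ and $(1-(1-\eta\mu)b)/\eta\in(\mu,L)$. Their mean does not depend on $\tau$. For small $\tau$, the problem thus lies in $\mathcal Q(L,\mu)$ and has strongly convex components. The lemmas show that the claimed bound fails.

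*Necessity in (b).* If $\eta L>1-c$, make the same construction with $\mu=0$. The Hessians have norm below $L$ and a positive semidefinite mean. In the first case $\|M_\sigma\|>1$. In the second, $\rho(M_\sigma)>1$ for every $\sigma$. These strict inequalities persist after adding $\mu I$ to each Hessian, for small $\mu>0$.

In the first case, $\sigma$ followed by its reverse applies $M_\sigma^\top M_\sigma$, which has an eigenvalue above $1$. In the second, the iterates diverge outside a proper subspace of initial points for each of the finitely many $\sigma$. □

### 4.4 Quadratic results (Theorem 3)

*Upper bound.* Let $h=n\eta L\le1/(2\bar n)$. We claim that $\|M_\sigma\|\le e^{-n\eta\mu/3}$.

If $\bar n=n$, this follows from Theorem 2, because $1-\cos(\pi/n)\ge2/n^2$.

Otherwise $h\le1/(2\sqrt\kappa)$. Use Lemma 7 with $E_k=\eta H_k$, and put $U=\max_k\|u_k\|$. Then

$$U\le\tfrac12\sum_k\|d_k\|\le\tfrac h2(\|z\|+U).$$

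So $U\le h\|z\|$ and $\|x_0\|\le\frac32\|z\|$. The claim follows from (2):

$$\|x_0\|^2-\|x_n\|^2\ge2n\eta(\mu-Lh^2)\|z\|^2\ge\tfrac23n\eta\mu\|x_0\|^2.$$

With noise, an epoch maps the error $x$ to $M_\sigma x+y_n$. Here $y_0=0$, $y_k=(I-\eta H_k)y_{k-1}-\eta g_k$, and $g_k$ is the batch gradient at $w_*$. Since $\sum_k\|g_k\|\le n\sigma_*$, we have $\|y_k\|\le e^hn\eta\sigma_*$. Since $\sum_kg_k=0$,

$$\|y_n\|=\Big\|\eta\sum_kH_ky_{k-1}\Big\|\le2(n\eta)^2L\sigma_*.$$

Sum the geometric series, using $1-e^{-n\eta\mu/3}\ge n\eta\mu/4$, to obtain (1). The choice $h=1/(2\bar n)$ bounds $\mathcal E_T$.

*Notation for both lower bounds.* Set

$$\delta=10^{-7},\qquad\lambda=\delta L/4,\qquad\nu=\mu/\lambda=4/(\delta\kappa).$$

We specify $n$ functions, take $B$ copies of each, and keep the copies in one batch. The $n$ functions can then be presented in any order.

For nonnegative numbers $\alpha_1,\dots,\alpha_\ell$, call $\Lambda=\sum_k\alpha_k$ their *mass*. Let $\beta$ be the $\lceil\ell/2\rceil$-th smallest, and put $V=\sum_k|\alpha_k-\beta|$ and $m=\lfloor\ell/2\rfloor$. Then $\ell\beta\le2\Lambda$ and $|\Lambda-\ell\beta|\le V$.

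*Lower bound.* Take $\ell=n$. In $\mathbb R^4$, use the quadratic forms with Hessians

$$\mu I+\lambda\begin{pmatrix}0&0&0&0\\0&s&0&0\\0&0&0&s\\0&0&s&1\end{pmatrix}.$$

Here $s=1$ occurs $m$ times, $s=-1$ occurs $m$ times, and $s=0$ occurs once if $n$ is odd. For $\kappa\ge4$ this is a noiseless problem in $\mathcal Q(L,\mu)$ with $w_*=0$. Start at $(1,1,1,0)$.

The first coordinate penalizes short steps, the second penalizes unequal steps, and the last two penalize long steps.

**Step 1: a potential.** For a step $\eta\le2/L$, put $\alpha=\lambda\eta/(1-\eta\mu)\in[0,\delta]$. Write the iterate as $P\cdot(1,v,x,y)$. One update gives

$$P'=\frac P{1+\nu\alpha},\quad v'=(1-\alpha s)v,\quad x'=x-\alpha sy,\quad y'=(1-\alpha)y-\alpha sx.$$

Put $Q=x^2-y^2$ and $r=y/x$. If $Q>0$, the bounds $2|xy|\le Q+2y^2$ and $y^2\ge r^2Q$ give

$$Q'=(1-\alpha^2s^2)Q+(2\alpha-\alpha^2)y^2-2\alpha^2sxy\ge(1-2\alpha^2+\alpha r^2)Q.$$

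Thus $Q>0$ and $|r|<1$ at all times. Over one epoch, $\log P$ falls by at most $\nu\Lambda$, and $\Psi=\log(vQ)$ changes by

$$\Delta\Psi\ge-\sum_k\alpha_ks_k+\frac12\sum_k\alpha_kr_{k-1}^2-4\sum_k\alpha_k^2.\tag{5}$$

We also have $\sum_k\alpha_k^2\le\beta\Lambda+\delta V$.

**Step 2: two orders.** The first order assigns $s=-1$ to the $m$ largest steps and $s=1$ to the $m$ smallest. The first term of (5) then equals $V$.

The second order assigns one sign to the first $m$ steps and the opposite sign to the last $m$. Choose the sign so that the first term of (5) is nonnegative. To bound the second term, we may assume the first sign is $-1$, replacing $r$ by $-r$ if needed. During the first $m$ steps,

$$r'=\frac{(1-\alpha)r+\alpha}{1+\alpha r}=r+\frac{\alpha(1-r-r^2)}{1+\alpha r}.$$

This map is increasing, and $r'\ge r+\alpha/5$ on $(-1,\frac12]$. In particular, once $r\ge\frac12$ it stays so.

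Put $\Lambda_1=\sum_{k\le m}\alpha_k$ and $\bar r=\min\{\frac12,\Lambda_1/20\}$. The indices $k\le m$ with $|r_{k-1}|<\bar r$ are consecutive. Their mass is at most $10\bar r+\max_k\alpha_k\le\Lambda_1/2+\beta+V$. Therefore

$$\frac12\sum_k\alpha_kr_{k-1}^2\ge\frac{\bar r^2}2\Big(\frac{\Lambda_1}2-\beta-V\Big)\ge\frac{\bar r^2\Lambda_1}4-\frac{\beta\Lambda}{80}-\frac V8.$$

Use whichever order gives the larger $\Delta\Psi$. Averaging the two bounds yields

$$\Delta\Psi\ge\bar r^2\Lambda_1/8+V/4-5\beta\Lambda.$$

Now $\Lambda\le3m\beta+V\le3\Lambda_1+4V$, so either $V\ge\Lambda/8$ or $\Lambda_1\ge\Lambda/6$. In both cases, with $c_0=10^{-6}=10\delta$,

$$\Delta\Psi\ge c_0\Lambda\min\{1,\Lambda^2\}-5\beta\Lambda,\qquad\beta\le\min\{\delta,2\Lambda/n\}.\tag{6}$$

**Step 3: combining the coordinates.** Put $K=20/c_0$ and assume $\kappa\ge K^2$. Define

$$\Lambda_*=\min\{1,K/\bar n\},\qquad p=\frac{2\nu}{c_0\Lambda_*^2},\qquad\Phi=\log P+p\Psi.$$

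Since $\Lambda_*^2\ge K^2/\kappa$, we have $p\le1/5$.

If $\Lambda\ge\Lambda_*$, then $5\beta\le\frac{c_0}2\min\{1,\Lambda^2\}$. So (6) gives $\Delta\Psi\ge c_0\Lambda\Lambda_*^2/2$, and hence $\Delta\Phi\ge0$.

If $\Lambda<\Lambda_*$, then (6) gives $\Delta\Psi\ge-10\Lambda_*^2/n$. Hence

$$\Delta\Phi\ge-\nu\Lambda_*-K\nu/n\ge-2K\nu/\bar n.$$

Initially $\Phi=0$. Since $3p\le1$, after $T$ epochs

$$\|\tilde w_T\|\ge P\max\{1,v,\sqrt Q\}\ge P(vQ)^p\ge e^{-2K\nu T/\bar n}.$$

As $\|\tilde w_0\|=\sqrt3$ and $\nu=4/(\delta\kappa)$, the lower bound follows. □

### 4.5 Non-quadratic results (Theorem 4)

*Upper bound.* Take $h=n\eta L=1/(4\kappa)$, and put $D=\|w_0-w_*\|$. Every batch gradient at $w$ has norm at most $L\|w-w_*\|$. Hence $\|w_k-w_0\|\le(e^h-1)D\le2hD$.

It follows that $w_n$ lies within $2h^2D$ of $w_0-n\eta\nabla F(w_0)$. By the standard contraction of gradient descent, this point lies within $(1-h/\kappa)D$ of $w_*$. The total factor is $1-1/(8\kappa^2)$.

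*Lower bound.* On $[1,4]$, set $g_1(w)=5-w$ and $g_2(w)=1$. Extend each $g_j$ affinely on $[4,8]$ to the value $g_j(8)=8g_j(1)$. Extend to all $w>0$ by $g_j(8w)=8g_j(w)$, and by zero to $w\le0$. Both functions are $8$-Lipschitz.

For $\ell\ge2$, put $m=\lfloor\ell/2\rfloor$, $p=\lceil m/2\rceil$ and $q=\lfloor m/2\rfloor$. Let $\mathcal K_\ell$ be the multiset containing

- $p$ copies each of $g_1$ and $-g_1$;
- $q$ copies each of $g_2$ and $-g_2$;
- the zero function, if $\ell$ is odd.

Our functions are $\mu w^2/2-\lambda\int_0^wg$ for $g\in\mathcal K_n$. For large $\kappa$ they are $L$-smooth and $\nu\le\delta/360$. Also $F(w)=\mu w^2/2$ and $\sigma_*=0$.

With $\alpha=\lambda\eta\in[0,\delta]$, an update is

$$w\mapsto w+\alpha(g(w)-\nu w).$$

This map is increasing and commutes with multiplication by $8$.

**Lemma 11.** *Let $\nu\le1$ and $w\in[2,3]$. Consider $\ell\ge2$ consecutive steps of mass $\Lambda\le6\delta$. Some ordering of $\mathcal K_\ell$ moves $w$ to a point at least $w+\Lambda^2/72-5\nu\Lambda$.*

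*Proof.* On $[1,4]$ we have $|g(w)-\nu w|\le8$. So all iterates stay within $8\Lambda$ of $w$, and inside $[1,4]$, where every $g$ is affine.

Let $G_k$ and $G'_k$ be the value and slope at $w$ of the $k$-th function. Then $|G_k|\le3$, $|G_k'|\le1$ and $\sum_kG_k=0$. The iterates satisfy

$$w_k-w=\sum_{j\le k}\alpha_j\big(G_j+G_j'(w_{j-1}-w)-\nu w_{j-1}\big).$$

Hence $|w_k-w-\sum_{j\le k}\alpha_jG_j|\le8\Lambda^2+4\nu\Lambda$. Substituting this once more gives

$$w_\ell-w\ge\sum_k\alpha_kG_k+\sum_{j<k}\alpha_j\alpha_kG_jG_k'-8\Lambda^3-5\nu\Lambda.\tag{7}$$

Suppose $V\ge2\Lambda^2$. Assign the positive functions to the $m$ largest steps and the negative ones to the $m$ smallest. The first sum in (7) is $\sum_k(\alpha_k-\beta)G_k\ge V$. The second is at least $-3\Lambda^2/2$, and the claim follows.

Suppose $V<2\Lambda^2$. Use the usual commutator order: all copies of $g_1$, then $g_2$, then $-g_1$, then $-g_2$, then the zero function if present. Negating every function preserves the second sum in (7) and negates the first. We may therefore take the first sum to be nonnegative. Direct summation gives

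$$\sum_{j<k}G_jG_k'=p\,g_1(w)+pq\ge p(q+1)\ge\ell^2/36.$$

Replacing each $\alpha_j\alpha_k$ by $\beta^2$ changes the second sum by at most $3V(\Lambda+\ell\beta)\le18\Lambda^3$. Also $(\ell\beta)^2\ge(\Lambda-V)^2\ge\Lambda^2-4\Lambda^3$. The right side of (7) is thus at least

$$\Lambda^2/36-27\Lambda^3-5\nu\Lambda\ge\Lambda^2/72-5\nu\Lambda.\qquad\square$$

Cut an epoch into blocks of four steps and one final block of two to five steps. Merge blocks from left to right into segments, closing a segment as soon as its mass reaches $\delta$. Every segment has at least two steps and mass at most $6\delta$. All but the last have mass at least $\delta$ and length divisible by four. The multisets $\mathcal K_\ell$ of the segments therefore add up to $\mathcal K_n$.

The gain in Lemma 11 is nonnegative when $\Lambda\ge\delta$, and it is always at least $-450\nu^2$. By monotonicity and scaling, the following holds for every $w\in[2,3]$ and integer $j\ge0$. An epoch that starts at or above $8^{-j}w$ can be ordered so that it ends at or above $8^{-j}(w-450\nu^2)$.

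Put $T_0=\lfloor1/(450\nu^2)\rfloor\ge1/(900\nu^2)$. From a point at or above $3\cdot8^{-j}$, the next $T_0$ epochs can all be made to end at or above $2\cdot8^{-j}\ge3\cdot8^{-j-1}$. Starting from $\tilde w_0=3$, we obtain $\tilde w_T\ge2\cdot8^{-T/T_0}$. Since $\nu=4/(\delta\kappa)$, this proves Theorem 4. □

### 4.6 Random Reshuffling results (Proposition 6)

Use Lemma 7 with $E_k=\eta H_k$ and $x_0=x$. Put $h=n\eta L$ and $S=\sum_kE_k$, which does not depend on $\sigma$. Define

$$s=\langle x,Sx\rangle,\qquad\Gamma=\mathbb E\sum_k\|E_kx\|^2,\qquad v_k=x-x_k,\qquad Y=\max_k\mathbb E\|v_k\|^2.$$

The vectors $E_kx$ are exchangeable and have sum $Sx$. The variance formula for sampling without replacement gives

$$\mathbb E\Big\|\sum_{j\le k}E_jx\Big\|^2\le\frac{k^2}{n^2}\|Sx\|^2+\frac{k(n-k)}{n(n-1)}\Gamma\le hs+\Gamma.$$

We have $v_k=\sum_{j\le k}d_j$ and $d_j=E_jx-E_jv_{j-1}$. Hence $\sqrt Y\le\sqrt{hs+\Gamma}+h\sqrt Y$, so $Y\le2(hs+\Gamma)$.

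Since $z=x-v_n/2$ and $u_k=v_k-v_n/2$, the three terms of (2) have expectations at least

$$s-hY/2,\qquad\Gamma/2-hY,\qquad-9hY/2.$$

Their total is at least $s+\Gamma/2-12h(hs+\Gamma)$. For $h\le1/24$ this is at least $s/2\ge n\eta\mu\|x\|^2/2$. □
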